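\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{A Lossless Extension of Every Fixed-Step First-Order Method\\ to Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
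We prove that every fixed-step method for smooth convex or strongly convex minimization extends to composite problems $\min f+h$, with one proximal step per gradient and an arbitrarily small loss in its worst-case constant. This holds for the function value relative to an arbitrary reference point, and for the gradient norm relative to the decrease in function value. Nothing is assumed about the method or its convergence proof. The result answers a question of Bok and Altschuler, whose reduction needs a special proof structure and a separate verification for each method, and loses a constant factor. We also show that, for the best known long-step schedules of gradient descent, the ordinary proximal gradient method loses nothing once a single step of length $1/L$ is prepended.
\end{abstract}

\section{Introduction}

We consider the composite problem
\begin{equation}
\min_{x\in\R^d}\;F(x)=f(x)+h(x),
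\end{equation}
where $f$ is accessed through its gradient and $h$ through its proximal operator. For $h=0$, a \emph{fixed-step method} $H$ is given by numbers $H_{k,i}$ and generates
\begin{equation}\label{eq:H}
x_k=x_0-\sum_{i=0}^{k-1}H_{k,i}\nabla f(x_i)\quad\text{for }k=1,\ldots,N.
\end{equation}
Gradient descent with any stepsize schedule is of this form, and so are the standard momentum methods. The question of this paper is: ``Can such a method handle the term $h$ without becoming slower?'' The next two subsections make it precise and state the answer.

\subsection{Assumptions}

Fix $0\le\mu<L$. The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $h$ is proper, closed, and convex. Minimizers need not exist. Every guarantee is required to hold for all such functions, all $x_0$, and all $d$.

A \emph{proximal fixed-step method} generates, for $k=1,\ldots,N$,
\begin{equation}\label{eq:P}
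\begin{aligned}
z_k&=x_0-\sum_{i=0}^{k-1}A_{k,i}\nabla f(x_i)-\sum_{i=1}^{k}B_{k,i}s_i,\qquad s_k\in\partial h(z_k),\\
x_k&=x_0-\sum_{i=0}^{k-1}H_{k,i}\nabla f(x_i)-\sum_{i=1}^{k}C_{k,i}s_i,
\end{aligned}
\end{equation}
where $B_{k,k}>0$ and $x_N=z_N$. The first line is one evaluation of $\prox_{B_{k,k}h}$. We call \eqref{eq:P} an \emph{extension} of $H$ if, whenever $h$ is affine, the points $x_k$ are the iterates of $H$ applied to $f+h$.

We study two guarantees with a constant $\tau>0$:
\begin{align}
F(x_N)-F(u)&\le\frac{\tau}{2}\|x_0-u\|^2\quad\text{for all }u\in\R^d,\tag{F}\label{eq:F}\\
\frac12\|\nabla f(x_N)+s_N\|^2&\le\tau\,\bigl(F(x_0)-F(x_N)\bigr).\tag{G}\label{eq:G}
\end{align}
For a method \eqref{eq:H}, they are read with $h=0$ and $s_N=0$.

\begin{remark}\label{rmk:forms}
Let $h=0$, let $x_*$ minimize $f$, and put $1/\tau'=1/\tau+1/L$. By smoothness, \eqref{eq:F} and \eqref{eq:G} imply the more familiar bounds
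\[
f(x_N)-f_*\le\frac{\tau'}{2}\|x_0-x_*\|^2\qquad\text{and}\qquad\frac12\|\nabla f(x_N)\|^2\le\tau'\bigl(f(x_0)-f_*\bigr).
\]
The usual proofs of these bounds give \eqref{eq:F} and \eqref{eq:G} themselves. Suppose that a proof of the first bound uses $x_*$ only in interpolation inequalities that bound $f_*$ from below. Then $(x_*,f_*)$ may be replaced by $(u-\nabla f(u)/L,\ f(u)-\|\nabla f(u)\|^2/2L)$, and maximizing over $\nabla f(u)$ gives \eqref{eq:F}. A proof of the second bound gives \eqref{eq:G} if it uses $x_*$ only through $f_*\le f(x_N)-\|\nabla f(x_N)\|^2/2L$.
\end{remark}

\subsection{History of the problem}

For $h=0$, the performance estimation problem (PEP) of \cite{DT14,THG17a} has produced many exact constants. For gradient descent with a constant stepsize $\gamma\in(0,2/L)$, Kim \cite{Kim24} proved the function-value rate conjectured in \cite{DT14,THG17a}. He derived it from its ``mirror,'' the gradient-norm rate of \cite{RGP24}. His proofs give both \eqref{eq:F} and \eqref{eq:G} with
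\[
\frac1\tau=\gamma\min\Bigl\{\sum_{j=1}^{2N}(1-\gamma\mu)^{-j},\ \sum_{j=1}^{2N}(1-\gamma L)^{-j}\Bigr\}.
\]
For $\mu=0$, the method OGM \cite{KF16} satisfies \eqref{eq:F}, and the method OGM-G \cite{KF21} satisfies \eqref{eq:G}, with $\tau=L/(\theta_N^2-1)$. Here $\theta_0=1$, and the positive numbers $\theta_k$ satisfy $\theta_k^2-\theta_k=\theta_{k-1}^2$ for $1\le k<N$ and $\theta_N^2-\theta_N=2\theta_{N-1}^2$. Long-step schedules for gradient descent were found in \cite{AP25} and optimized in \cite{GSW24,ZJ24}.

Sharp composite results have been obtained one method at a time. Examples are the proximal gradient method with short steps \cite{TV23}, FISTA \cite{THG17b,Suh26}, and the optimal methods OptISTA \cite{JDR23} and Prox-ITEM \cite{UTDT26}. For time-invariant methods and projections, asymptotic linear rates were transferred in \cite{LLN25}. Bok and Altschuler \cite{BA25} asked for a unified way to extend optimized methods, and gave a partial reduction that we review in Section~\ref{sec:partial}. Our main theorem and its mirror give a reduction for all fixed-step methods.

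\begin{theorem}\label{thm:F}
Let $0\le\mu<L$, and let $H$ be any fixed-step method that satisfies \eqref{eq:F} with a constant $\tau_0$. For every $\tau>\tau_0$, there is an extension of $H$ that satisfies \eqref{eq:F} with the constant $\tau$.
\end{theorem}

\begin{theorem}\label{thm:G}
Theorem~\ref{thm:F} also holds with \eqref{eq:G} in place of \eqref{eq:F}.
\end{theorem}

No extension can have a better constant than $H$, because $h=0$ is allowed. The next corollary is immediate.

\begin{corollary}\label{cor:minimax}
For all $N$, $\mu$, and $L$, and for each of \eqref{eq:F} and \eqref{eq:G}, the infimum of the constants of the methods \eqref{eq:P} on composite problems equals the infimum of the constants of the methods \eqref{eq:H} on smooth problems. In particular, for $\mu=0$ and every $\varepsilon>0$, some method \eqref{eq:P} satisfies
\[
\|\nabla f(x_N)+s_N\|^2\le\frac{(2+\varepsilon)L}{\theta_N^2-1}\bigl(F(x_0)-F(x_N)\bigr).
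\]
\end{corollary}

The last bound removes the constant factor by which \cite[Thm.~5.5]{BA25}, the best composite bound known to us, exceeds that of OGM-G.

Theorems~\ref{thm:F} and \ref{thm:G} have three limits. We do not prove that $\tau=\tau_0$ is always attained. The hypothesis is \eqref{eq:F} or \eqref{eq:G}, and not only its consequence in Remark~\ref{rmk:forms}. Finally, the extension depends on $N$ and on the guarantee, and it may use all past gradients.

For the schedules of \cite{GSW24,ZJ24}, the ordinary proximal gradient method suffices. Write $|\mathbf a|$ for the sum of a schedule $\mathbf a$. The classes $\mathcal S$ and $\mathcal B$ of \emph{basic} s-composable and f-composable schedules \cite{GSW24} both contain the empty schedule. They are generated by the following rules, in which $\mathbf a\in\mathcal S$, $A=1+|\mathbf a|$, and $a>0$:
\begin{align}
(\mathbf a,1+a,\mathbf a')&\in\mathcal S&&\text{if }\mathbf a'\in\mathcal S,\quad B=1+|\mathbf a'|,\quad a(A+B+a)=AB;\label{eq:sjoin}\\
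(\mathbf a,1+a,\mathbf a')&\in\mathcal B&&\text{if }\mathbf a'\in\mathcal B,\quad R'=1+2|\mathbf a'|,\quad 2a^2=R'(A-a).\label{eq:fjoin}
\end{align}
The class $\mathcal B$ contains the schedules that are conjectured in \cite{GSW24} to be minimax optimal for gradient descent. Their sums have order $N^{\log_2(1+\sqrt2)}$.

\begin{theorem}\label{thm:pgd}
Let $(\gamma_0,\ldots,\gamma_{N-1})\in\mathcal B$ and $x_{k+1}=\prox_{\gamma_kh/L}\bigl(x_k-\gamma_k\nabla f(x_k)/L\bigr)$. For all $x_0$ and $u$ in the domain of $h$,
\begin{equation}\label{eq:pgd1}
F(x_N)-F(u)\le\frac{\frac L2\|x_0-u\|^2+h(x_0)-h(u)+\ip{\nabla f(u)}{x_0-u}}{1+2\sum_k\gamma_k}.
\end{equation}
If $x_0$ is obtained from a point $x_{-1}$ by one proximal gradient step of length $1/L$, then
\begin{equation}\label{eq:pgd2}
F(x_N)-F(u)\le\frac{L\|x_{-1}-u\|^2}{4\bigl(1+\sum_k\gamma_k\bigr)},
\end{equation}
and equality holds for some problem with $u$ a minimizer.
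\end{theorem}

For $h=0$ and $u=x_*$, the bound \eqref{eq:pgd1} is the exact rate of gradient descent with this schedule.

\subsection{Previously known partial reduction}\label{sec:partial}

The extension of \cite{BA25} replaces each $\nabla f(x_i)$ in \eqref{eq:H} by $\nabla f(x_i)+s_{i+1}$ and takes $z_k=x_k$. Its analysis starts from a PEP proof for $H$ whose residual quadratic form has rank at most one. The multipliers for $f$ are reused, and formulas give candidate multipliers for $h$.

Two conditions must then be checked for each method: the candidates must be nonnegative, and a new residual must be positive semidefinite. This was done in \cite{BA25} for long-step schedules, OGM, and OGM-G, with the loss of a constant factor in each case. We also reuse the multipliers for $f$, and our proof of Theorem~\ref{thm:pgd} follows their scheme.

\subsection{Our strategy}

We let the proximal points $z_k$ differ from the gradient points $x_k$, as in OptISTA, and we treat their coefficients as unknowns. For $h$, we use only the two sparse families of inequalities from \cite{DT14} and \cite{KF21}, which are paired in \cite{KOPR23,Kim24}.

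A general PEP proof cannot be carried over to the mirror guarantee, because multipliers may become negative \cite{Kim24,SW26}. In Section~\ref{sec:pep}, we instead write both guarantees as the nonnegativity of one quadratic expression. The new variables in this expression are the increments $s_{j+1}-s_j$.

In Section~\ref{sec:main}, we solve the resulting triangular completion problem, in the spirit of Parrott's theorem \cite{Par78}. Each increment needs one vector of negative length in a Lorentzian space, orthogonal to a certain plane. The main point is that the geometry of this plane depends only on the multipliers for $f$, and not on $H$. Their nonnegativity is what allows the multipliers for $h$ to be nonnegative. Section~\ref{sec:pgd} proves Theorem~\ref{thm:pgd}. No proof relies on a computer.

\section{Preliminaries and notation}

Let $I_N=\{0,\ldots,N\}$. The coordinate vectors of $\R^{I_N}$ are $e_0,\ldots,e_N$, and $\one$ is their sum. Tuples such as $\bx=[x_0,\ldots,x_N]^\T$ are columns with entries in $\R^d$, on which matrices act in the usual way. Inequalities between vectors are entrywise.

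\subsection{Normalization}

Until the end of Section~\ref{sec:main}, and in Appendix~\ref{app:A}, we translate and rescale so that
\[
x_0=0,\qquad L=1+\mu,\qquad\text{and we put }\zeta=\tau+\mu.
\]
The function $\tilde f=f-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. Let $g_k=\nabla\tilde f(x_k)$. Substituting $\nabla f(x_k)=g_k+\mu x_k$ recursively turns \eqref{eq:H} into $\bx=-W\bg$, where $W$ is strictly lower triangular. This substitution and its inverse preserve the form \eqref{eq:P} and the numbers $B_{k,k}$.

\subsection{Multipliers as flow matrices}

For arbitrary points $x_i$ with $i\in I_N\cup\{*\}$, put $p_i=x_i-g_i$ and $\varphi_i=\tilde f(x_i)-\frac12\|g_i\|^2$. The interpolation inequalities for convex $1$-smooth functions \cite{THG17a} are
\begin{equation}\label{eq:Q}
Q_{i,j}:=\varphi_i-\varphi_j-\ip{g_j}{p_i-p_j}\ge0.
\end{equation}

A \emph{flow matrix} is a matrix $\Lambda$ indexed by $I_N$, with nonpositive off-diagonal entries, such that
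\[
\Lambda^\T\one=e_N\qquad\text{and}\qquad\nu:=\Lambda\one\ge0.
\]
It records the multipliers $\lambda_{i,j}=-\Lambda_{j,i}$ for $i\ne j$ and $\lambda_{*,j}=\nu_j$. We have $\one^\T\nu=1$ and
\begin{equation}\label{eq:sumQ}
\sum_{i,j}\lambda_{i,j}Q_{i,j}=\varphi_*-\varphi_N+\ip{\bg}{\Lambda(\bx-\bg)}-\ip{\nu^\T\bg}{p_*}.
\end{equation}
Define
\begin{equation}\label{eq:D}
\begin{aligned}
D(\bg)&=\ip{\bg}{\Lambda\bg}-\frac12\|g_N\|^2-\frac12\|\nu^\T\bg\|^2\\
&=\frac12\sum_{i,j\in I_N}\lambda_{i,j}\|g_i-g_j\|^2+\frac12\sum_{j\in I_N}\nu_j\|g_j-\nu^\T\bg\|^2.
\end{aligned}
\end{equation}
Thus $D$ is nonnegative, and it does not change when the same vector is added to every $g_j$.

\begin{proposition}\label{prop:f}
For every flow matrix and all points $x_0,\ldots,x_N,u$,
\[
\tilde f(x_N)-\tilde f(u)\le\ip{\bg}{\Lambda\bx}-\ip{\nu^\T\bg}{u}-D(\bg).
\]
\end{proposition}

\begin{proof}
The expression \eqref{eq:sumQ} with $x_*=u$ is nonnegative. Now use $\ip{\nu^\T\bg}{g_*}-\frac12\|g_*\|^2\le\frac12\|\nu^\T\bg\|^2$.
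\end{proof}

\section{A common PEP analysis for the two guarantees}\label{sec:pep}

We refer to the setting of Theorem~\ref{thm:F} as Case F, and to that of Theorem~\ref{thm:G} as Case G. Put
\begin{align*}
\text{Case F:}\qquad&\xi=\nu,&\Psi(\eta,x)&=\frac1{2\zeta}\|\eta\|^2+\frac\mu2\|x\|^2,\\
\text{Case G:}\qquad&\xi=e_N,&\Psi(\eta,x)&=\frac1{2\tau}\|\eta+\mu x\|^2+\frac\mu2\|x\|^2.
\end{align*}

\subsection{PEP analysis for the smooth problem}

The next lemma is a version of PEP duality \cite{THG17a}. We prove it because we need strict inequalities and, in Case F, a restricted set of multipliers.

\begin{lemma}\label{lem:cert}
There is a flow matrix $\Lambda$ for which the quadratic form
\[
q(\bg)=D(\bg)+\ip{\bg}{\Lambda W\bg}-\Psi\bigl(\xi^\T\bg,-(W\bg)_N\bigr)
\]
is positive definite. In Case F, it has $\lambda_{N,j}=0$ for all $j$, and all its other multipliers are positive. In Case G, it has $\nu=e_0$ and $\lambda_{i,j}>0$ for all distinct $i,j\in I_N$.
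\end{lemma}

\begin{proof}
\emph{Case F.} A \emph{datum} consists of vectors $p_*,g_0,\ldots,g_N$ and numbers $\varphi_0,\ldots,\varphi_N$. We set $\varphi_*=0$, $\bx=-W\bg$, and $p_k=x_k-g_k$, and we require $Q_{i,j}\ge0$ for all $i\ne N$ and $j\in I_N$. We claim that
\[
J=\frac{\zeta}{2(1+\zeta)}\|p_*\|^2-\varphi_N-\frac12\|g_N\|^2-\frac\mu2\|x_N\|^2
\]
is positive on every nonzero datum.

Let $\varphi$ be the lower convex envelope of the points $(p_i,\varphi_i)$ with $i\ne N$, equal to $+\infty$ outside their convex hull. The function $\tilde f(x)=\min_p\{\varphi(p)+\frac12\|x-p\|^2\}$ is convex and $1$-smooth. Each affine function $\varphi_j+\ip{g_j}{\cdot-p_j}$ lies below $\varphi$, and for $j<N$ it touches $\varphi$ at $p_j$. Hence $\nabla\tilde f(x_j)=g_j$ and $\tilde f(x_j)=\varphi_j+\frac12\|g_j\|^2$ for $j<N$. Moreover,
\[
\tilde f(x_N)\ge\varphi_N+\frac12\|g_N\|^2\qquad\text{and}\qquad\tilde f(u)\le\frac12\|u-p_*\|^2.
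\]
The points $x_k$ are therefore the iterates of $H$ on $f=\tilde f+\frac\mu2\|\cdot\|^2$. Applying \eqref{eq:F} and minimizing over $u$ gives $J\ge0$, even with $\tau_0+\mu$ in place of $\zeta$.

Suppose that $J=0$. Since $\tau>\tau_0$, we get $p_*=0$, and then $f(x_N)\ge0\ge f(0)$. By \eqref{eq:F} with $u=-\varepsilon g_0$ and small $\varepsilon>0$, this forces $g_0=0$. So the method does not move, and $g_k=0$ and $\varphi_k=f(0)=0$ for $k<N$. Finally, $0\le Q_{*,N}=-\frac12\|g_N\|^2$, so the datum is zero. This proves the claim.

View a datum as a Gram matrix together with the numbers $\varphi_i$. The data form a closed convex cone, and by the claim $J$ lies in the interior of its dual. This dual is the closure of the convex cone generated by the allowed $Q_{i,j}$ and the positive semidefinite forms. A convex set has the same interior as its closure. We may therefore subtract from $J$ a small multiple of every allowed $Q_{i,j}$ and of the trace, and remain in the generated cone.

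Thus there are positive multipliers for which $J-\sum\lambda_{i,j}Q_{i,j}$ is a positive definite form in $(p_*,\bg)$. The cancellation of the numbers $\varphi_i$ means that $\Lambda^\T\one=e_N$. By \eqref{eq:sumQ}, the minimum of this form over $p_*$ is $q(\bg)$.

\emph{Case G.} Let $*$ be a copy of the index $0$, normalize $\varphi_0=0$, and require $Q_{i,j}\ge0$ for all $i,j\in I_N$. The envelope of all the points $(p_i,\varphi_i)$ now gives a function $f$ that interpolates the whole datum. Put
\[
J=f(x_0)-f(x_N)-\frac1{2\tau}\|\nabla f(x_N)\|^2=\frac12\|g_0\|^2-\varphi_N-\frac12\|g_N\|^2-\Psi(g_N,x_N).
\]
By \eqref{eq:G}, we have $J\ge0$, with equality only if $\nabla f(x_N)=0$ and $f(x_0)=f(x_N)$. In that event $x_0$ is a minimizer and the datum is zero. The same duality argument gives positive multipliers. We add $\lambda_{*,0}=1$, which changes nothing because $Q_{*,0}=0$. Then \eqref{eq:sumQ} with $p_*=-g_0$ shows that $J-\sum\lambda_{i,j}Q_{i,j}=q(\bg)$.
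\end{proof}

\subsection{PEP analysis for the composite problem}

Fix $\Lambda$ from Lemma~\ref{lem:cert}. A sequence $v_1\ge\cdots\ge v_{N-1}$ is \emph{admissible} if it lies in $[0,1)$ in Case F, and in $(0,1]$ in Case G. Given such a sequence and a method \eqref{eq:P}, put $G_k=g_k+s_1$ for $k\in I_N$. For $j=1,\ldots,N-1$, put
\begin{equation}\label{eq:delta}
\begin{aligned}
\text{Case F:}\qquad&\delta_j=s_{j+1}-s_j,&y_j&=(1-v_j)z_j,\\
\text{Case G:}\qquad&\delta_j=(s_{j+1}-s_j)/v_j,\qquad&y_j&=z_j.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:T}
The method satisfies its guarantee with the constant $\tau$ if the quantity
\[
T=D(\bG)-\ip{\bG}{\Lambda\bx}+\sum_j\ip{\delta_j}{y_j-x_N}-\Psi(\eta,x_N),\qquad\eta=\xi^\T\bG+\sum_jv_j\delta_j,
\]
is always nonnegative.
\end{lemma}

\begin{proof}
Let $z_0=x_0$. For weights $0\le a_{k-1}\le a_k$, the convexity of $h$ gives
\begin{equation}\label{eq:hineq}
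a_k\bigl(h(z_k)-h(u)\bigr)-a_{k-1}\bigl(h(z_{k-1})-h(u)\bigr)\le\ip{s_k}{a_k(z_k-u)-a_{k-1}(z_{k-1}-u)},
\end{equation}
where terms of weight zero are omitted. We also have $D(\bG)=D(\bg)$ and $\ip{\bG}{\Lambda\bx}=\ip{\bg}{\Lambda\bx}+\ip{s_1}{x_N}$.

\emph{Case F.} Summing \eqref{eq:hineq} with $a_0=0$, $a_j=1-v_j$, and $a_N=1$ gives
\[
h(x_N)-h(u)\le\ip{s_1}{x_N-u}+\sum_j\ip{\delta_j}{x_N-y_j-v_ju}.
\]
Adding Proposition~\ref{prop:f}, we obtain
\[
F(x_N)-F(u)-\frac\tau2\|u\|^2\le-T-\frac1{2\zeta}\|\eta+\zeta u\|^2.
\]

\emph{Case G.} Summing \eqref{eq:hineq} with $u=x_N$, $a_0=1$, $a_j=1/v_j$, and $a_N=a_{N-1}$ gives
\[
h(x_N)-h(x_0)\le\ip{s_1}{x_N}+\sum_j\ip{\delta_j}{x_N-y_j}.
\]
Here $\eta+\mu x_N=\nabla f(x_N)+s_N$. Adding Proposition~\ref{prop:f} with $u=0$, we obtain
\[
F(x_N)-F(x_0)+\frac1{2\tau}\|\nabla f(x_N)+s_N\|^2\le-T.\qedhere
\]
\end{proof}

\section{Proof of the main theorem and its mirror}\label{sec:main}

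The quantity $T$ is a sum over the coordinates of $\R^d$, so we may work with scalars.

\subsection{A Lorentzian reformulation}

Write $2q(w)=\|Sw\|^2$ for $w\in\R^{I_N}$, with $S$ invertible. On the space of vectors $\bb=(\sigma,\eta,x,a)\in\R^{I_N}\times\R^3$, define a symmetric bilinear form by
\[
[\bb,\bb]=\|\sigma\|^2+2\Psi(\eta,x)+2ax.
\]
This is a sum of $N+2$ independent squares and the indefinite form $\mu x^2+2ax$. Hence it is nondegenerate and has exactly one negative square. It is nonnegative on the hyperplane $a=0$.

Define $\iota(w,a)=\bigl(Sw,\ \xi^\T w,\ -(Ww)_N,\ a\bigr)$. By the definition of $q$,
\begin{equation}\label{eq:iota}
[\iota(w,a),\iota(w,a)]=2D(w)+2\ip{\Lambda^\T w-ae_N}{Ww}.
\end{equation}
For $0\le j\le N-1$, let
\[
V_j=\bigl\{(w,a):\ w_k=0\text{ for }k<j,\quad(\Lambda^\T w-ae_N)_k=0\text{ for }k>j\bigr\}.
\]
If $(w,a)\in V_j$, then $Ww$ is supported on the indices $k>j$. So $W$ disappears from \eqref{eq:iota}:
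\begin{equation}\label{eq:key}
[\iota(w,a),\iota(w,a)]=2D(w)\quad\text{on }V_j.
\end{equation}

For $j\ge1$, let $\Lambda_j$ be the principal submatrix of $\Lambda$ with indices $j,\ldots,N$. Its row sums are positive, because $\lambda_{0,k}>0$ for $k\ge1$. Since its off-diagonal entries are nonpositive, $\Lambda_j$ and its principal submatrices have nonnegative inverses. In particular, an element of $V_j$ is determined by $w_j$ and $a$, and these two numbers are free.

\begin{lemma}\label{lem:b}
There are vectors $\bb_j=(\sigma_j,v_j,\chi_j,1)$, $j=1,\ldots,N-1$, such that $[\bb_j,\bb_j]<0$, the vector $\bb_j$ is orthogonal to $\iota(V_j)$, and $v_1,\ldots,v_{N-1}$ is admissible.
\end{lemma}

The proof is in Appendix~\ref{app:A}. The first two properties follow quickly from \eqref{eq:key}, and most of the work is in the third.

\subsection{Proof of Theorems~\ref{thm:F} and \ref{thm:G}}

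\emph{Step 1: the method.} For $j=1,\ldots,N-1$, consider the linear functional
\[
\ell_j(w)=\ip{w}{\Lambda E_j}+[\iota(w,0),\bb_j],
\]
where $E_j\in\R^{I_N}$ is supported on the indices $k>j$. Since $\Lambda_{j+1}$ is invertible, we can choose $E_j$ so that $\ell_j(w)$ does not depend on $w_{j+1},\ldots,w_N$. For $(w,a)\in V_j$, orthogonality gives
\[
\ell_j(w)=a(E_j)_N+[\iota(w,a),\bb_j]-a\chi_j=a\bigl((E_j)_N-\chi_j\bigr).
\]
Taking $w_j=0$ and $a=1$ shows that $(E_j)_N=\chi_j$. Taking $w_j=1$ and $a=0$ shows that $\ell_j(w)$ does not depend on $w_j$ either.

We define the method by \eqref{eq:delta}, by $z_N=x_N$, and by
\begin{equation}\label{eq:method}
\bx=-W\bG+\sum_j\delta_jE_j,\qquad y_j=\ell_j(\bG)+\sum_{1\le i<j}[\bb_i,\bb_j]\,\delta_i.
\end{equation}
Then $x_k$ and $z_k$ involve only $g_0,\ldots,g_{k-1}$ and $s_1,\ldots,s_k$, as \eqref{eq:P} requires. If $h$ is affine, then all $\delta_j$ vanish and $\bx=-W\bG$, which is $H$ applied to $f+h$.

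\emph{Step 2: the proximal stepsizes are positive.} Put $\bb_0=\iota(\one,1)$, and let $\chi_0$ be its $x$-component. Since $(\one,1)\in V_0$, \eqref{eq:key} gives $[\bb_0,\bb_0]=0$.

The variable $s_1$ enters $y_1$ with the coefficient $\ell_1(\one)=[\bb_0,\bb_1]$. For $2\le j\le N-1$, the variable $s_j$ enters $y_j$ only through $\delta_{j-1}$, whose coefficient is $[\bb_{j-1},\bb_j]$. The difference $\bb_j-\bb_{j-1}$ lies in the hyperplane $a=0$, so
\[
2[\bb_{j-1},\bb_j]=[\bb_{j-1},\bb_{j-1}]+[\bb_j,\bb_j]-[\bb_j-\bb_{j-1},\bb_j-\bb_{j-1}]<0.
\]
Thus $B_{j,j}>0$ for $j<N$. The coefficient of $s_N$ in $x_N$ is a positive multiple of $\chi_{N-1}$. For $N\ge2$, we have $2\chi_{N-1}\le[\bb_{N-1},\bb_{N-1}]<0$. For $N=1$, we have $2\chi_0\le-\|S\one\|^2<0$. Thus $B_{N,N}>0$.

\emph{Step 3: the guarantee.} Put $\sigma=S\bG+\sum_j\delta_j\sigma_j$ and
\[
\bb=\iota(\bG,0)+\sum_j\delta_j\bb_j=\Bigl(\sigma,\ \eta,\ x_N,\ \sum_j\delta_j\Bigr).
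\]
By the definition of the bilinear form,
\[
2T=\|\sigma\|^2+2D(\bG)-2\ip{\bG}{\Lambda\bx}+2\sum_j\delta_jy_j-[\bb,\bb].
\]
Expand $[\bb,\bb]$ and substitute \eqref{eq:method}. Apart from $\|\sigma\|^2$, the terms quadratic in $\bG$ cancel by \eqref{eq:iota}. The terms $\delta_jG_k$, and the terms $\delta_i\delta_j$ with $i\ne j$, cancel by the definition of $y_j$. What remains is
\[
2T=\|\sigma\|^2-\sum_j[\bb_j,\bb_j]\,\delta_j^2\ge0.
\]
Lemma~\ref{lem:T} completes the proof.\qed

\begin{example}
Take OGM with $N=2$, $\mu=0$, and $L=1$. Its usual multipliers give $q=0$ at $\tau=\tau_0=1/(\theta_2^2-1)$, and the formulas above still make sense. Orthogonality gives $v_1=\tau_0(\theta_1+\theta_2)$ and $\chi_1=-(\theta_1+\theta_2)/\theta_2$. To three decimals, the extension is
\begin{gather*}
z_1=x_0-1.752\,(g_0+s_1),\qquad x_1=x_0-1.618\,(g_0+s_1),\\
x_2=z_2=x_0-1.752\,(g_0+s_1)-1.787\,(g_1+s_1)-1.569\,(s_2-s_1).
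\end{gather*}
It has the same constant as OptISTA.
\end{example}

\section{Proof of the result for the proximal gradient method}\label{sec:pgd}

We take $L=1$ and $\mu=0$, and we no longer assume $x_0=0$. Let $R=1+2\sum_k\gamma_k$. Treat $x_0$, $G_0,\ldots,G_N$, and $\varphi_0,\ldots,\varphi_N$ as free variables, and set
\[
x_{k+1}=x_k-\gamma_kG_k,\qquad p_k=x_k-G_k,\qquad x_*=p_*=0,\qquad\varphi_*=0.
\]
Define $Q_{i,j}$ as in \eqref{eq:Q}, with $G_j$ in place of $g_j$. For a flow matrix, put
\[
r=x_0-R\,\nu^\T\bG\qquad\text{and}\qquad\pi_k=\sum_{i>k}(\Lambda^\T\bG)_i.
\]

\begin{lemma}\label{lem:basic}
For every schedule in $\mathcal B$, there is a flow matrix with $\nu_N>0$ such that
\begin{equation}\label{eq:ID}
2R\sum_{i,j}\lambda_{i,j}Q_{i,j}=\|x_0\|^2-\|r\|^2-2R\Bigl(\varphi_N+\frac12\|G_N\|^2\Bigr).
\end{equation}
Moreover, there are constants $\omega_k\in\R$ and $c_{k,i}\ge0$ such that
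\begin{equation}\label{eq:M}
\gamma_k\pi_k=\omega_kr+\sum_{i\in I_N\cup\{*\}}c_{k,i}(x_{k+1}-x_i)\quad\text{for }k=0,\ldots,N-1.
\end{equation}
\end{lemma}

The identity \eqref{eq:ID} is a form of the smooth analysis of \cite{GSW24,ZJ24}. The additional property \eqref{eq:M} supplies the multipliers for $h$. Both are proved in Appendix~\ref{app:B}.

\begin{proof}[Proof of Theorem~\ref{thm:pgd}]
Suppose that $f(x)\le c+\ip{v}{x-u}+\frac12\|x-u\|^2$ for all $x$. We first show that
\begin{equation}\label{eq:general}
F(x_N)\le c+h(u)+\frac1R\Bigl(\frac12\|x_0-u\|^2+h(x_0)-h(u)+\ip{v}{x_0-u}\Bigr).
\end{equation}
Moving an affine function from $f$ to $h$ does not change the iterates. So we may assume $u=0$, $v=0$, and $c=h(0)=0$.

Let $g_j=\nabla f(x_j)$. We have $f(x_j)+\ip{g_j}{g_j-x_j}\le f(g_j)\le\frac12\|g_j\|^2$, which is \eqref{eq:Q} for $i=*$. Hence \eqref{eq:sumQ} gives
\[
f(x_N)\le\Theta(\bg):=\ip{\bg}{\Lambda(\bx-\bg)}+\frac12\|g_N\|^2.
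\]
For fixed $\bx$, the function $\Theta$ is concave by \eqref{eq:D}.

Put $G_k=g_k+s_{k+1}$. For $k<N$, the vector $s_{k+1}\in\partial h(x_{k+1})$ is the subgradient given by the proximal step, so that $x_{k+1}=x_k-\gamma_kG_k$. The vector $s_{N+1}$ is free. By \eqref{eq:ID}, we have $\Theta(\bG)=(\|x_0\|^2-\|r\|^2)/2R$. Differentiate this identity with respect to $G_k$, taking into account that $\bx$ depends on $G_k$. This gives
\begin{equation}\label{eq:grad}
\nabla_k\Theta(\bG)=\gamma_k\pi_k+\nu_kr\quad\text{for }k<N,\qquad\nabla_N\Theta(\bG)=\nu_Nr.
\end{equation}
By concavity, $\Theta(\bg)\le\Theta(\bG)-\sum_k\ip{s_{k+1}}{\nabla_k\Theta(\bG)}$. Substitute \eqref{eq:M}. Since $\nu_N>0$, we can choose $s_{N+1}$ so that all the inner products with $r$ cancel. The convexity of $h$ then gives
\begin{equation}\label{eq:almost}
f(x_N)\le\frac{\|x_0\|^2}{2R}-\sum_{k,i}c_{k,i}\bigl(h(x_{k+1})-h(x_i)\bigr).
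\end{equation}

By the definition of $\Theta$, we have $\sum_k\nabla_k\Theta(\bG)=x_N-\nu^\T\bG=x_N-(x_0-r)/R$. The quantities $x_0,\ldots,x_N,r$ are linearly independent functions of $(x_0,\bG)$. Comparing with \eqref{eq:grad} and \eqref{eq:M}, we get the formal identity
\[
\sum_{k,i}c_{k,i}(x_{k+1}-x_i)=x_N-x_0/R.
\]
So the sum in \eqref{eq:almost} equals $h(x_N)-h(x_0)/R$. This proves \eqref{eq:general}. The choice $c=f(u)$ and $v=\nabla f(u)$ gives \eqref{eq:pgd1}.

For \eqref{eq:pgd2}, we may assume $u=0$, $\nabla f(0)=0$, and $f(0)=h(0)=0$. Let $g=\nabla f(x_{-1})$, $y=x_{-1}-g$, and $t=1/(R+1)$. By smoothness and \eqref{eq:Q},
\[
f(x)\le\frac12\|x\|^2\qquad\text{and}\qquad f(x)\le\ip gy+\frac12\|x-y\|^2.
\]
Write $x=(1-t)(x-ty)+t(x-ty+y)$. Convexity then gives $f(x)\le t\ip gy+\frac12\|x-ty\|^2$. So \eqref{eq:general} applies with $v=-ty$ and $c=t\ip gy+\frac{t^2}2\|y\|^2$. Since $x_0=\prox_h(y)$, we have $h(x_0)\le\ip{y-x_0}{x_0}$. Therefore
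\[
F(x_N)\le t\ip gy+\frac{t^2}2\|y\|^2+\frac{(1-t)^2}{2R}\|y\|^2=t\ip gy+\frac t2\|y\|^2\le\frac t2\|x_{-1}\|^2,
\]
which is \eqref{eq:pgd2}.

For equality, take $d=1$, $f(x)=tx$, $h$ the indicator function of $[0,\infty)$, $x_{-1}=1$, and $u=0$. Then $x_N=1/2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:b}}\label{app:A}

We fix $1\le j\le N-1$ and determine the possible values of $v_j$. In the last subsection, we choose them monotonically.

\subsection{Computing the form on $V_j$}

Let $\Gamma=\Lambda_j^{-1}$ and $\Gamma'=\Lambda_{j+1}^{-1}$, both padded with zeros to matrices indexed by $I_N$. They are nonnegative, and
\[
\Gamma'=\Gamma-\Gamma e_je_j^\T\Gamma/\Gamma_{j,j}.
\]
Let $\varrho$ and $\varsigma$ be the vectors of row sums and column sums of $\Lambda_j$. On the indices $k\ge j$, we have $\varrho\ge\nu$, $\varsigma\ge e_N$, and $\Gamma\varrho=\Gamma^\T\varsigma=\one$. Hence, for $k\ge j$,
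\begin{equation}\label{eq:green}
\begin{gathered}
(\Gamma\nu)_k\le1,\qquad\frac{\Gamma_{k,j}}{\Gamma_{j,j}}=1-(\Gamma'\varrho)_k\le1-(\Gamma'\nu)_k,\\
\Gamma_{N,k}\le1,\qquad\frac{\Gamma_{j,k}}{\Gamma_{j,j}}=1-(\Gamma'^\T\varsigma)_k\le1-\Gamma'_{N,k}.
\end{gathered}
\end{equation}
In particular, $\Gamma_{N,j}$ and $\Gamma_{j,N}$ are at most $\Gamma_{j,j}$. Removing the index $N$ instead of $j$ shows in the same way that they are at most $\Gamma_{N,N}$.

Put $n_j=(\Gamma\xi)_N$ and $n_{j+1}=(\Gamma'\xi)_N$, and define
\[
\alpha=n_j-n_{j+1}=\frac{\Gamma_{N,j}(\Gamma\xi)_j}{\Gamma_{j,j}},\qquad c=\frac{\Gamma_{N,j}^2}{\Gamma_{j,j}},\qquad\vartheta=\frac{\alpha^2}{2c}=\frac{(\Gamma\xi)_j^2}{2\Gamma_{j,j}}.
\]
These three numbers are positive, by the positivity of the multipliers in Lemma~\ref{lem:cert}. Let
\[
[\beta_-,\beta_+]=\begin{cases}[n_{j+1},n_j]&\text{in Case F},\\ [1-n_j,1-n_{j+1}]&\text{in Case G},\end{cases}\qquad\beta=\frac{\beta_-+\beta_+}2.
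\]
We claim that
\begin{equation}\label{eq:bounds}
0\le\beta_-<\beta_+<1,\qquad c\le1-\beta_-,\qquad2\vartheta\le1-\beta_-.
\end{equation}
In Case F, \eqref{eq:green} gives $\beta_+\le1-\nu_0<1$ and
\[
c\le\frac{\Gamma_{N,j}}{\Gamma_{j,j}}\le1-\beta_-,\qquad2\vartheta\le\frac{(\Gamma\nu)_j}{\Gamma_{j,j}}\le\sum_{k\ge j}\nu_k(1-\Gamma'_{N,k})\le1-\beta_-.
\]
In Case G, we have $1-\beta_-=\Gamma_{N,N}\le1$ and $1-\beta_+=\Gamma'_{N,N}>0$. The bounds on $c$ and $\vartheta$ follow from those on $\Gamma_{N,j}$ and $\Gamma_{j,N}$. This proves \eqref{eq:bounds}. In particular, $c/2<1-\beta$ and $\vartheta<1-\beta$.

The elements of $V_j$ are the pairs $(w,a)$ with $w=(a-t)\Gamma'^\T e_N+t\,\Gamma^\T e_N$ and $a,t\in\R$. For them,
\[
w_j=t\,\Gamma_{N,j},\qquad(\Lambda^\T w)_j=(t-a)\frac{\Gamma_{N,j}}{\Gamma_{j,j}},\qquad\ip w{\Lambda w}=aw_N+ct(t-a).
\]
In Case F, the equality $\Lambda e_N=e_N$ gives $w_N=a$. We put $\rho=\nu^\T w$ and replace $t$ by $a-t$. In Case G, we have $\nu^\T w=w_0=0$, and we put $\rho=a-w_N$. In both cases, \eqref{eq:D} becomes
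\begin{equation}\label{eq:line}
2D(w)=a^2-\rho^2+2ct(t-a),\qquad\rho=\beta_+a-\alpha t.
\end{equation}
Eliminating $t$ and completing the square gives
\begin{equation}\label{eq:square}
2D(w)=\Delta a^2+\frac{1-\vartheta}{\vartheta}(\rho-ma)^2,\qquad m=\frac{\beta}{1-\vartheta}\in(0,1),\qquad\Delta=1-\frac c2-\beta m.
\end{equation}
A nonzero element of $V_j$ has $w\ne0$ and $w_0=0$, so $D(w)>0$ by \eqref{eq:D}. Thus $\Delta>0$.

\subsection{Describing the possible values of $v_j$}

We use a standard fact about nondegenerate forms with one negative square. The orthogonal complement of a subspace contains a vector $\bb$ with $[\bb,\bb]<0$ if and only if the form is positive definite on that subspace. In our space, such a vector has $a\ne0$ and can be scaled to have $a=1$.

Write $\hat v=v$ in Case F, and $\hat v=1-v$ in Case G. Let $\mathcal I_j$ be the set of $\hat v$ for which some $\bb=(\sigma,v,\chi,1)$ with $[\bb,\bb]<0$ is orthogonal to $\iota(V_j)$. By \eqref{eq:key} and the standard fact, $\mathcal I_j$ is nonempty.

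The functional $\eta-va$ is represented by the vector
\[
\mathbf r=\begin{cases}(0,\ \zeta,\ -v,\ \mu v)&\text{in Case F},\\ (0,\ \tau+\mu v,\ -v,\ \mu(v-1))&\text{in Case G}.\end{cases}
\]
In both cases, $[\mathbf r,\mathbf r]=\zeta-\mu\hat v^2$, and $[\mathbf r,\iota(w,a)]=\pm(\rho-\hat va)$ on $V_j$. Also $\mathbf r\notin\iota(V_j)$, because $S$ is invertible. By the standard fact, $\hat v\in\mathcal I_j$ if and only if
\begin{equation}\label{eq:gram}
2D(w)+2z(\rho-\hat va)+(\zeta-\mu\hat v^2)z^2
\end{equation}
is positive definite in $((w,a),z)\in V_j\times\R$. By \eqref{eq:square}, this means that
\[
\phi(\hat v):=\frac1{1-\vartheta}+\frac{(\hat v-m)^2}{\Delta}+\mu\hat v^2<1+\zeta.
\]
So $\mathcal I_j$ is an interval. It contains the minimizer $\underline v=m/(1+\mu\Delta)\in(0,1)$ of $\phi$.

\subsection{Locating the interval}

Put $\kappa=\mu/L$ and $K=(1+\zeta)/L>1$. We prove two statements:
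\begin{enumerate}
\item[(a)] $\mathcal I_j$ contains a point that is at least $\min\{K\beta_-,1\}$;
\item[(b)] $\mathcal I_j$ contains a point that is at most $K\beta_+$.
\end{enumerate}
Let
\[
M=1+\mu\Bigl(1-\frac c2\Bigr)=1+\mu\Delta+\mu\beta m,\qquad\overline v=\frac{(1+\zeta)\beta}{M}=\frac{K\beta}{1-\kappa c/2}.
\]
Comparing coefficients gives
\[
\phi(\hat v)-\frac M\beta\hat v=\frac{1+\mu\Delta}{\Delta}\,(\hat v-\underline v)\Bigl(\hat v-\frac{1-c/2}{\beta}\Bigr).
\]
Since $\phi(\underline v)<1+\zeta$, we get $\underline v<\overline v$. Since $(1-c/2)/\beta>1$, we have $\phi(\hat v)<M\hat v/\beta$ on $(\underline v,1]$. Hence $\min\{\overline v,1\}\in\mathcal I_j$, which proves (a).

For (b), suppose first that $\alpha\ge\kappa c\beta_+$. Then $\beta\le\beta_+(1-\kappa c/2)$, so $\underline v<\overline v\le K\beta_+$.

Suppose now that $\alpha<\kappa c\beta_+$, so that $\mu>0$. We show that $\beta_+\in\mathcal I_j$. Put $\psi=\zeta-\mu\beta_+^2$, which exceeds $\mu(1-\beta_+^2)$. Set $\hat v=\beta_+$ in \eqref{eq:gram} and minimize over $z$. By \eqref{eq:line}, the result is
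\[
(1-\beta_+^2)a^2-2(c-\alpha\beta_+)at+\Bigl(2c-\alpha^2-\frac{\alpha^2}\psi\Bigr)t^2.
\]
This is positive definite if and only if
\[
c^2-2c\alpha\beta_++\alpha^2\Bigl(1+\frac{1-\beta_+^2}{\psi}\Bigr)<2c(1-\beta_+^2).
\]
The last term on the left is less than $\alpha^2/\kappa$, which is less than $c\alpha\beta_+$. So it suffices to have $c-\alpha\beta_+\le2(1-\beta_+^2)$. By \eqref{eq:bounds}, we have $c\le1-\beta_++\alpha$, and therefore
\[
c-\alpha\beta_+\le(1-\beta_+)(1+\alpha)\le2(1-\beta_+^2).
\]
This proves (b).

\subsection{Choosing an admissible sequence}

Choose $v_{\max}<1$ larger than the numbers $\underline v$ for all $j$. By (a) and (b), the interval $\mathcal I_j$ meets
\[
\bigl[\min\{K\beta_-,v_{\max}\},\ \min\{K\beta_+,v_{\max}\}\bigr]\subset[0,1).
\]
Take $\hat v_j$ in the intersection. The intervals $[\beta_-,\beta_+]$ for consecutive values of $j$ are adjacent. As $j$ increases, they move to the left in Case F and to the right in Case G. Since $K$ does not depend on $j$, the sequence $v_j$ is nonincreasing in both cases. It lies in $[0,1)$ in Case F and in $(0,1]$ in Case G, so it is admissible.\qed

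\section{Proof of Lemma~\ref{lem:basic}}\label{app:B}

Adding $Q_{i,j}$ with weight one adds $(1_{j>k}-1_{i>k})G_j$ to $\pi_k$, where $*$ counts as smaller than every $k$. All stepsizes exceed $1$, so $p_l$ lies on the segment $[x_l,x_{l+1}]$ for $l<N$.

For $m\le n$, define
\begin{gather*}
P_i^{m,n}=Q_{i,n}+\sum_{l=m}^{n-1}\gamma_lQ_{i,l},\qquad A_{m,n}=1+\sum_{l=m}^{n-1}\gamma_l,\\
\mathcal E_{m,n}=\|G_n\|^2+\sum_{l=m}^{n-1}\gamma_l\bigl(2(\varphi_l-\varphi_n)+(2-\gamma_l)\|G_l\|^2\bigr).
\end{gather*}
Telescoping the squared distances $\|x_l-p_i\|^2$ gives
\begin{equation}\label{eq:tele}
2P_i^{m,n}=2A_{m,n}(\varphi_i-\varphi_n)+\|x_m-p_i\|^2-\|p_n-p_i\|^2-\mathcal E_{m,n}.
\end{equation}
Let $m<n$ and $a=\gamma_m-1$, so that $x_{m+1}=p_m-aG_m$. Two applications of \eqref{eq:tele} give
\[
U_{m,n}:=P_m^{m+1,n}+P_n^{m+1,n}+aQ_{n,m}=(A_{m+1,n}-a)(\varphi_m-\varphi_n)+a^2\|G_m\|^2-\mathcal E_{m+1,n}.
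\]
The contribution of $U_{m,n}$ to $\pi_k$ is $(x_{k+1}-p_m)+(x_{k+1}-p_n)$ for $m\le k<n$, and zero otherwise. For $n<N$, this has the form required in \eqref{eq:M}.

\subsection{Schedules in $\mathcal S$}

We claim that, if $(\gamma_0,\ldots,\gamma_{n-1})\in\mathcal S$, then
\[
Z_{0,n}:=\mathcal E_{0,n}-A_{0,n}^2\|G_n\|^2
\]
is a nonnegative combination of the $U_{i,j}$ with $0\le i<j\le n$. For the empty schedule, it is zero.

Consider a join \eqref{eq:sjoin} with middle step $\gamma_m=1+a$. Directly from the definition,
\[
\mathcal E_{0,n}=\mathcal E_{0,m}+2(A+a)(\varphi_m-\varphi_n)+\mathcal E_{m+1,n}-a^2\|G_m\|^2.
\]
The equation for $a$ gives $a<\min\{A,B\}$, $(A-a)(B-a)=2a^2$, and $A_{0,n}=AB/a$. Hence $1+2(A+a)/(B-a)=A^2/a^2$, and
\[
Z_{0,n}=Z_{0,m}+\frac{2(A+a)}{B-a}\,U_{m,n}+\frac{A^2}{a^2}\,Z_{m+1,n},
\]
where $Z_{m+1,n}$ is the same expression for the second block. The claim follows by induction.

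\subsection{Schedules in $\mathcal B$}

For the empty schedule, take $\lambda_{*,0}=1$. Consider a join \eqref{eq:fjoin} with middle step $\gamma_m=1+a$, and put $t=1-a/A\in(0,1)$. The equation for $a$ gives
\[
R=R'+2(A+a)=\frac{A^2}{a^2}R',\qquad Rt=2A.
\]
Apply the induction hypothesis to the second block, with $(tp_m,t\varphi_m)$ in place of $(p_*,\varphi_*)$. This replaces each $Q_{*,j}$ by $(1-t)Q_{*,j}+tQ_{m,j}$. Let $\Sigma'$ be the resulting weighted sum, and let $r'$ and $\nu'$ be the quantities $r$ and $\nu$ of that block. Since $x_{m+1}-tp_m=\frac aA(p_m-AG_m)$, we have
\[
2R\,\Sigma'=\|p_m-AG_m\|^2-\frac{A^2}{a^2}\|r'\|^2-2R\Bigl(\varphi_N+\frac12\|G_N\|^2\Bigr)+4A\varphi_m.
\]
By \eqref{eq:tele},
\[
2P_*^{0,m}+Z_{0,m}+2AQ_{*,m}=\|x_0\|^2-\|p_m-AG_m\|^2-4A\varphi_m.
\]
Define $2R\sum\lambda_{i,j}Q_{i,j}$ as the sum of the two left-hand sides. These multipliers are nonnegative, $\nu_N=(1-t)\nu_N'>0$, and
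\[
r=p_m-AG_m-\frac AaR'\,\nu'^\T\bG=\frac Aa\,r'.
\]
This proves \eqref{eq:ID}. Comparing the coefficients of the $\varphi_i$ in \eqref{eq:ID} shows that the multipliers form a flow matrix.

It remains to check \eqref{eq:M}. For $k<m$, the terms $Q_{*,j}$ contribute
\[
R\,\nu^\T\bG-\sum_{j\le k}\gamma_jG_j=(x_{k+1}-x_*)-r
\]
to $R\pi_k$. The only other contributions come from the terms $U_{i,j}$ in $Z_{0,m}$, which have the required form.

For $k=m$, we have $\pi_m=\nu'^\T\bG=(x_{m+1}-tp_m-r')/R'$. For $k>m$, the vector $\pi_k$ is the one given by the induction hypothesis, with $tp_m$ in place of $x_*$. In these two cases \eqref{eq:M} follows, because $r'$ is a multiple of $r$ and $tp_m$ is a convex combination of $x_*$, $x_m$, and $x_{m+1}$.\qed

\end{document}
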